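# How Many Models Determine a Pareto Frontier? Optimal Rates for Loss-Fairness Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to show that a less discriminatory alternative (LDA) exists is to locate the Pareto frontier between cross-entropy loss and demographic parity. Cen et al. propose fitting a closed-form curve to as few as seven trained models. Their curve is derived for a particular data-generating process, and the number seven comes from counting its constants. We ask how many models, and how many constants, are needed when nothing is assumed about the data.

For classifiers that may use the sensitive attribute, the optimal error from $n$ exactly optimized models is $e^{-2\pi\sqrt n}$ for groups of equal size and $e^{-\pi\sqrt{2n}}$ otherwise, up to polynomial factors. A fixed grid of regularization weights attains these rates. Neither adaptive training nor any continuously fitted formula with $2n$ constants improves them. For equal groups, seven explicit weights determine the whole frontier to within $10^{-4}$ nats. Without the sensitive attribute, the optimal error is $\Theta(n^{-2})$ for fixed grids and $\Theta(n^{-3})$ for adaptive ones.

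## 1 Introduction

In a disparate impact case, the claimant may have to show that a model as accurate as the defendant's could have been less discriminatory. Cen et al. [1] reduce this task to locating the loss-fairness Pareto frontier (PF). Their claimant trains models with several weights on a fairness regularizer, records each model's loss and fairness gap, and fits a formula to these points. The formula has three shape constants, plus four for a vertical offset that depends on model and dataset size. It is an approximate upper bound, derived under a logistic data model and a symmetry assumption.

A defendant can dispute those assumptions, so it matters what the points establish on their own. Convexity gives an error of order $n^{-2}$ from $n$ adaptively chosen models [3, 4]. A closed form with a few constants suggests that loss-fairness PFs are much more rigid than general convex curves. We determine how rigid they are.

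### 1.1 Contributions

The optimal worst-case errors from $n$ trained models are below. A classifier is *aware* if it may use the sensitive attribute. The first two rows are tight up to polynomial factors, and the third up to constants.

| Classifiers | Fixed weights | Adaptive weights |
|---|---|---|
| Aware, equal groups | $e^{-2\pi\sqrt n}$ | $e^{-2\pi\sqrt n}$ |
| Aware, unequal groups | $e^{-\pi\sqrt{2n}}$ | $e^{-\pi\sqrt{2n}}$ |
| Blind | $n^{-2}$ | $n^{-3}$ |

1. We prove these rates (Theorems 2 and 4). The lower bounds also cover every continuously fitted closed form with $2n$ constants.
2. We give seven weights that, for equal groups, determine every aware PF to within $10^{-4}$ (Theorem 3).
3. We show that, for unequal groups, an aware PF that is somewhere steeper than the minority's population share determines both groups' risk distributions. This threshold is sharp (Theorem 5).

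## 2 Less Discriminatory Alternatives and Approximate Frontiers

Let $F(\Delta)$ be the least loss achievable with fairness gap at most $\Delta$. A contested model with loss $L^*$ and gap $\Delta^*$ can have its gap reduced by $\delta$ at no cost when $F(\Delta^*-\delta)\le L^*$.

An estimate $G$ of $F$ should answer every such question up to a small slack in both coordinates. We therefore let $\operatorname{dist}(F,G)$ be the infimum of those $\varepsilon\ge0$ for which
$$F(\Delta+\varepsilon)\le G(\Delta)+\varepsilon\quad\text{and}\quad G(\Delta+\varepsilon)\le F(\Delta)+\varepsilon\qquad\text{for all }\Delta\ge0 .$$
This distance satisfies the triangle inequality. For nonincreasing curves it is at most $\|F-G\|_\infty$.

## 3 Formal Problem Statement

### 3.1 Setup

Let $A,Y\in\{0,1\}$ be the sensitive attribute and the label. The shares $\rho_a=P(A=a)\in(0,1)$ are known, and $\rho_{\min}\le\rho_{\max}$ denote them in order. Positive constants $c,C$ depend only on the shares and may change between lines.

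Let $Z$ be the classifier's input, such as raw features or a fixed representation. A classifier is any measurable $f(Z)\in[0,1]$. In the **aware** setting, which is that of [1], $Z$ includes $A$. In the **blind** setting it need not. The loss and signed gap are
$$L(f)=B-\mathbb E[Y\log f+(1-Y)\log(1-f)],\qquad d(f)=\mathbb E[f\mid A=0]-\mathbb E[f\mid A=1].$$
The unknown constant $B$ accommodates the scale-dependent offset of [1]. Our upper bounds allow any $B$, and our lower bounds use $B=0$. Put
$$\eta=P(Y=1\mid Z),\qquad W=\frac{P(A=0\mid Z)}{\rho_0}-\frac{P(A=1\mid Z)}{\rho_1}.$$
Then $d(f)=\mathbb E[Wf]$, $\mathbb EW=0$ and $|W|\le1/\rho_{\min}$. We label the groups so that $d(\eta)\ge0$.

An *instance* is a value of $B$ together with a distribution of $(Z,A,Y)$. Its PF is
$$F(\Delta)=\inf\{L(f):|d(f)|\le\Delta\}.$$

### 3.2 Objective: Recovering the frontier from few models or few constants

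*Training a model with weight* $\lambda\ge0$ reveals the loss and signed gap of the minimizer $f_\lambda$ in
$$V(\lambda)=\min_f\ \{L(f)+\lambda d(f)\}.$$
This is the linear scalarization of [1], with the sign of the gap retained. We study the least worst-case distance to $F$ for three kinds of deterministic procedure.

- $\mathcal E_n^{\rm fix}$: the procedure trains $n$ models with weights fixed in advance.
- $\mathcal E_n^{\rm ad}$: each of the $n$ weights may depend on earlier results.
- $\mathcal E_m^{\rm const}$: a fitting rule assigns $m$ real constants to the instance, and an arbitrary formula turns them into a curve. The rule may be any continuous function of $B$ and of the law of $(\eta,W)$, in total variation.

Without some regularity of the fitting rule, one real number could encode the whole curve.

## 4 Main Results: Optimal Recovery of the Loss-Fairness Pareto Frontier

Proofs are in the appendices.

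### 4.1 Intermediate result

**Lemma 1.** *Define $\theta\in[0,\pi]$ by $\cos\theta=2\eta-1$. The function $V$ is concave and continuously differentiable, $V'(\lambda)=d(f_\lambda)$, and*
$$Q(\lambda):=1-2\lambda V'(\lambda)=\mathbb E\,\big|\lambda W-e^{i\theta}\big|.\tag{1}$$
*Moreover, $F(\Delta)=\max_{\lambda\ge0}\{V(\lambda)-\lambda\Delta\}$. Whenever $V'(\lambda)\ge0$, we also have $V(\lambda)=\min_{\Delta\ge0}\{F(\Delta)+\lambda\Delta\}$.*

**Interpretation.** A trained model reveals exactly $V(\lambda)$ and $V'(\lambda)$. By (1), weight times gap is a concave function of the weight, for every distribution.

In the aware setting, $Q(\lambda)$ is the sum of the mean distances from $\lambda$ to random points on two circles, of radii $\rho_0$ and $\rho_1$. It is therefore analytic except where $\lambda$ equals a group's share. At those weights the classifier begins to move scores whose labels are certain.

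### 4.2 Main result: Sharp rates for aware classifiers

**Theorem 2.** *Consider the aware setting. Let $J=1$ if $\rho_0=\rho_1$, and $J=2$ otherwise. For all $n\ge1$, each of $\mathcal E_n^{\rm fix}$, $\mathcal E_n^{\rm ad}$ and $\mathcal E_{2n}^{\rm const}$ lies between*
$$c\,n^{-6}e^{-2\pi\sqrt{n/J}}\qquad\text{and}\qquad C\,e^{-2\pi\sqrt{n/J}}.$$
*The upper bound also holds in the supremum norm.*

**Theorem 3.** *Let $\rho_0=\rho_1=\frac12$. If two aware instances give the same loss and gap at the seven weights*
$$0,\quad\tfrac16,\quad\tfrac3{10},\quad\tfrac9{22},\quad\tfrac6{13},\quad\tfrac{99}{202},\quad\tfrac12,$$
*then their PFs differ by less than $10^{-4}$ at every $\Delta\ge0$.*

**Interpretation.** Accuracy $\varepsilon$ takes
$$(1+o(1))\,\frac{J}{4\pi^2}\log^2\frac1\varepsilon$$
models, or twice as many constants. No continuously fitted closed form is exact for all distributions. To leading order, however, the loss-gap pairs from a well-placed sweep are as informative as any continuous summary of the same length.

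**Key proof intuition.** If two instances agree at a trained weight, the difference of their value functions has a double zero there. A bounded analytic function with many double zeros is small. The zeros must cluster at the singular weights $\rho_0$ and $\rho_1$. Inversion in the corresponding circle relates the two sides of each singularity, so one cluster per distinct share suffices. This explains the factor $J$. For the lower bound, an Abel transform reduces the problem to a Cauchy matrix, whose inverse is explicit.

### 4.3 Blind classifiers

**Theorem 4.** *In the blind setting, $\mathcal E_n^{\rm fix}=\Theta(n^{-2})$, $\mathcal E_n^{\rm ad}=\Theta(n^{-3})$ and $\mathcal E_m^{\rm const}\ge c\,m^{-3}$. The lower bounds hold even when $Y$ is a function of $Z$.*

**Interpretation.** When group membership is uncertain, the singular weights $1/|W|$ can fill an interval. Withholding the attribute thus raises the number of models from order $\log^2(1/\varepsilon)$ to order $\varepsilon^{-1/3}$. This still improves on the $\varepsilon^{-1/2}$ given by convexity alone.

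### 4.4 What the frontier reveals

Let $\lambda^*=\inf\{\lambda\ge0:V'(\lambda)\le0\}$. This is the largest absolute slope of $F$.

**Theorem 5.** *Consider the aware setting.*

1. *If $\rho_0\ne\rho_1$ and $\lambda^*>\rho_{\min}$, then $F$ determines the law of $\eta$ in each group.*
2. *If $\lambda^*\le\rho_{\min}$ and both laws have densities bounded away from zero on $[0,1]$, then a different pair of laws has the same PF.*

**Interpretation.** A steep frontier encodes two entire probability distributions. The encoding is very unstable, since $O(\log^2(1/\varepsilon))$ numbers reproduce the curve to accuracy $\varepsilon$.

## 5 Applying the Results to the LDA Requirement

**Procedure.** In the aware setting, a claimant can proceed as follows.

1. Obtain losses and gaps at the weights of Theorem 3 or Appendix C, by training or through disclosure.
2. Find any offset $B$ and any two laws of $\eta$ that reproduce them. The constraints are linear, so by Carathéodory's theorem $2n+2$ atoms suffice.
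3. Compute the fitted frontier $\tilde F$ from Lemma 1.
4. Let $\varepsilon$ be the guaranteed uniform error. An LDA with margin $\delta$ exists if $\tilde F(\Delta^*-\delta)<L^*-\varepsilon$. None exists if $\tilde F(\Delta^*-\delta)>L^*+\varepsilon$.

Cen et al. observe that many choices of constants can fit the same points. Here the guarantee holds for every fit.

**Note on inexact measurements.** A constant factor more models makes the procedure stable.

**Proposition 6.** *For $0<\varepsilon\le\frac12$ there is a set $S$ of at most $C\log^2(1/\varepsilon)$ weights such that any two aware instances satisfy*
$$\|F-\tilde F\|_\infty\le C\Big(\varepsilon+\max_{\lambda\in S}|V(\lambda)-\tilde V(\lambda)|\Big).$$

**Note on scale.** Suppose that scale only shifts the Bayes frontier vertically, as in the law of [1]. Then Step 1 can use small models, and only $B$ must be extrapolated. Our counts exclude the models needed for that extrapolation.

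If scale instead changes the representation $Z$, Proposition 6 reduces extrapolating the curve to extrapolating $O(\log^2(1/\varepsilon))$ scalar objectives. Errors in those objectives are amplified by at most a constant.

## 6 Background and Related Work

**Performance-fairness frontiers.** Frontiers have been characterized for a given distribution under several losses and fairness notions [7, 8, 9, 10]. Liu and Molinari [11] estimate them from individual records, and Hays et al. [12] study when a search for an LDA may stop. The closest work to ours is [1], which gives no error guarantee in terms of the number of models. The pointwise minimizer behind Lemma 1 is due to Wei, Ramamurthy and Calmon [2]. Identity (1) is a rearrangement of their formula.

**Scalarization and solution paths.** Sandwich and chord algorithms approximate a convex curve with $O(\varepsilon^{-1/2})$ scalarizations [3, 4]. Ndiaye et al. [6] obtain related bounds for regularization paths. Dong, Grigas and Gupta [5] need only $O(\log(1/\varepsilon))$ basis functions for an analytic path, with constants that depend on its region of analyticity. Our paths need not be analytic, and Theorem 2 rules out such a bound uniformly over distributions.

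**Approximation theory.** Root-exponential rates and clustered nodes go back to Newman [13] and Ganelius [14]. Optimal sampling in weighted Hardy spaces is treated in [15]. We use Ganelius's nodes and a Newman-type averaging argument. The Hardy-space lower bounds do not apply directly, because our hard functions must come from probability distributions. The Borsuk–Ulam argument is from [16], and the count of adaptive bisections follows [17].

## 7 Conclusion, Limitations, and Future Work

We determined how many trained models are needed to recover a loss-fairness PF without assumptions on the data. The count is polylogarithmic for aware classifiers and polynomial for blind ones. The main limitations are as follows.

1. We optimize over all functions of a representation. We do not prove that a given architecture attains this frontier, or that scale acts as an offset.
2. The sharp exponents and Theorem 3 concern exact population values. Proposition 6 handles errors with an unspecified constant.
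3. The bounds on trained models concern procedures that see only losses and gaps. Anyone who knows the law of $(\eta,W)$ can compute the shape of the PF directly, although the bounds on constants still apply.

Natural next steps are to remove the factor $n^{-6}$ and to treat equalized odds.

## A Helpful Lemmas

**Lemma 7.** *Let $I$ be a compact interval with a complex neighborhood $\Omega$. Let $S_\ell$ be the $2\ell$ Chebyshev nodes of $I$. There are $C_0$ and $\gamma<1$, unchanged by real affine maps of $(I,\Omega)$, with the following property. If $G$ is real on $I$ and holomorphic on $\Omega$, with $|G|\le M$, then*
$$\sup_I|G|\le C_0\Big(\max_{S_\ell}|G|+M\gamma^\ell\Big),\qquad |I|^j\sup_I|G^{(j)}|\le C_0\,\ell^{2j}\Big(\sup_I|G|+M\gamma^\ell\Big)\quad(j\le3).$$

*Proof.* Bernstein's theorem gives a real polynomial $P$ of degree at most $\ell$ with $|G-P|=O(M\gamma^\ell)$ on a smaller neighborhood of $I$. By Cauchy's estimates, the same holds for the first three derivatives on $I$, scaled by $|I|^j$. The first claim follows from the Ehlich–Zeller inequality $\sup_I|P|\le\sqrt2\max_{S_\ell}|P|$ [18]. The second follows by iterating Markov's inequality $|I|\sup_I|P'|\le2\ell^2\sup_I|P|$. ∎

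From now on, $x=(1-t)/(1+t)$. This maps the disk $|t|<1$ onto the right half-plane.

**Lemma 8.** *For distinct $a_1,\dots,a_k\in(0,1]$, put*
$$\omega(x)=\frac{x}{1+x}\prod_j\Big|\frac{x-a_j}{x+a_j}\Big|.$$
*Suppose $u$ is holomorphic on $|t|<1$, satisfies $|u(t)|\le M|1-t|^2$, and has $u=u'=0$ wherever $x=a_j$. Then $|u(t)|\le4M\omega(x)^2$ on $[0,1)$. The $a_j$ can be chosen so that $\max_{[0,1]}\omega\le Ce^{-\pi\sqrt k}$.*

*Proof.* Divide $u/(1-t)^2$ by the Blaschke product $\prod_j\big(\frac{x-a_j}{x+a_j}\big)^2$. The quotient is still bounded by $M$, and $1-t=2x/(1+x)$.

Ganelius's theorem [14; 15, Theorem 4.2 with $r=1$] gives explicit nodes with
$$\max_{[0,1]}\ x\prod_j\Big|\frac{x-a_j}{x+a_j}\Big|\le Ce^{-\pi\sqrt k}.$$
A small perturbation makes them distinct if necessary. ∎

For real $t$, let $R(t,\eta)=\sqrt{(1+t)^2-4t\eta}=|t-e^{i\theta}|$. For a signed measure $\nu$ on $[0,1]$ with mass zero and total variation norm $\|\nu\|$, define
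$$K_\nu(t)=-\frac1{2t}\int R(t,\eta)\,d\nu(\eta),\qquad t>0.$$

**Lemma 9.** *The function $K=K_\nu$ extends holomorphically from $(0,1)$ to $|t|<1$, and from $(1,\infty)$ to $|t|>1$. It satisfies $K(1/t)=tK(t)$, $|K|\le3\|\nu\|$ and*
$$|K(t)-K(1)|\le\tfrac12\big(\|\nu\|+|K(1)|\big)\,|1-t|\qquad(|t|<1).$$

*Proof.* In the disk, $R=(1+t)\sqrt{1-\eta+\eta x^2}$ with the principal root. Since $R(0,\eta)=1$ and $\nu$ has mass zero, $K$ is holomorphic there.

If $\operatorname{Re}\alpha\ge0$ and $\beta\ge0$, then $|\alpha-\beta|^2\le|\alpha^2-\beta^2|$. Hence $|\sqrt{1-\eta+\eta x^2}-\sqrt{1-\eta}|\le|x|$. Multiplying by $|1+t|$ and integrating gives
$$|2tK(t)-(1+t)K(1)|\le\|\nu\|\,|1-t|.$$
So $2t\,(K(t)-K(1))/(1-t)$ is bounded by $\|\nu\|+|K(1)|$. Schwarz's lemma removes the factor $t$, which proves the displayed bound. As $|K(1)|\le\|\nu\|$, we get $|K|\le3\|\nu\|$ in the disk.

Finally, $R(1/t,\eta)=R(t,\eta)/t$ for $t>0$. This gives the reflection identity and the claims for $|t|>1$. ∎

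**Lemma 10.** *Suppose instances with $B=0$ are indexed by the unit ball of a normed space of finite dimension greater than $m$. Suppose the law of $(\eta,W)$ is affine in the index $\nu$, and $\operatorname{dist}(F_\nu,F_{-\nu})\ge2\varepsilon$ whenever $\|\nu\|=1$. Then $\mathcal E_m^{\rm const}\ge\varepsilon$, and $\mathcal E_n^{\rm ad}\ge\varepsilon$ for $2n\le m$.*

*Proof.* By the Borsuk–Ulam theorem, a continuous fitting rule assigns the same constants to some antipodal pair of unit vectors.

For an adaptive procedure, consider the weights it chooses at $\nu=0$. By Appendix B, $V$ and $V'$ are affine in $\nu$. Leaving the observations unchanged therefore imposes $2n$ homogeneous linear conditions. Some unit $\nu$ satisfies them, and the procedure behaves identically on $\nu$ and $-\nu$.

In both cases the triangle inequality finishes the proof. ∎

## B Proof of Lemma 1

Put $t=\lambda W$. Pointwise, we minimize the strictly convex function $-\eta\log f-(1-\eta)\log(1-f)+tf$. For $0<\eta<1$, stationarity reads $f+tf(1-f)=\eta$. As in [2], the solution in $(0,1)$ is
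$$f=\frac{1+t-R(t,\eta)}{2t},$$
with $f=\eta$ at $t=0$. Direct substitution verifies the formula for $\eta\in\{0,1\}$.

Thus $V(\lambda)-B$ and $d(f_\lambda)$ are expectations of bounded functions of $(\eta,W)$. The function $V$ is concave, and $d(f_\lambda)$ is a supergradient that is continuous in $\lambda$. So $V'=d(f_\lambda)$. Since $\mathbb EW=0$, we have $2\lambda V'=\mathbb E[2tf]=1-\mathbb ER$, which is (1).

Let $q=\mathbb E|W|$. By (1), $|Q(\lambda)-q\lambda|\le1$, so
$$0\le V'(\lambda)+q/2\le1/\lambda.\tag{2}$$

Always $F(\Delta)\ge V(\lambda)-\lambda\Delta$, with equality if $V'(\lambda)=\Delta\ge0$. If $\Delta\ge d(\eta)$, equality holds at $\lambda=0$. Otherwise $q>0$, and (2) and continuity give a $\lambda$ with $V'(\lambda)=\Delta$. Both duality formulas follow. ∎

**Consequences.** For two instances write $U=V-\tilde V$. The duality formulas give
$$\operatorname{dist}(F,\tilde F)\le\sup_{\lambda\ge0}\frac{|U(\lambda)|}{1+\lambda},\tag{3}$$
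$$\operatorname{dist}(F,\tilde F)\ge\frac{|U(\lambda)|}{1+\lambda}\qquad\text{if }V'(\lambda)\ge0\text{ and }\tilde V'(\lambda)\ge0.\tag{4}$$

In the aware setting $q=2$, so $V'(1)\le0$ by (2). Hence
$$\|F-\tilde F\|_\infty\le\sup_{[0,1]}|U|.\tag{5}$$
In that setting, let $\mu_0$ be the law of $\eta$ in group 0, and $\mu_1$ the law of $1-\eta$ in group 1. Put $\nu_a=\mu_a-\tilde\mu_a$. Since $R(-t,\eta)=R(t,1-\eta)$,
$$Q(\lambda)=\sum_a\rho_a\int R(\lambda/\rho_a,\eta)\,d\mu_a(\eta),\qquad U'(\lambda)=\sum_aK_{\nu_a}(\lambda/\rho_a).\tag{6}$$

In every upper bound, the procedure outputs the PF of an instance consistent with its observations. It therefore suffices to bound $U$ when $U=U'=0$ at the trained weights.

## C Proof of Theorem 2

The $2n$ observations from a fixed grid form a continuous fitting rule. So $\mathcal E_{2n}^{\rm const}\le\mathcal E_n^{\rm fix}$, and clearly $\mathcal E_n^{\rm ad}\le\mathcal E_n^{\rm fix}$. By adjusting constants, we may assume that $n$ is large.

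### C.1 Upper bound

For a $C^1$ function $u$ with $u(1)=0$ and for $T\in[1,2]$, define
$$u^*(T)=\int_{1/T}^1\frac{u'(t)}{t}\,dt.$$
Then $(u^*)'(T)=u'(1/T)/T$. Integration by parts gives
$$|u^*(T)|=\Big|-Tu(1/T)+\int_{1/T}^1\frac{u(t)}{t^2}\,dt\Big|\le3\sup_{[1/T,1]}|u|.\tag{7}$$

**Step 1: Equal groups.** Put $u(t)=U(t/2)$. By (6), $u'=K_\nu$ with $\nu=(\nu_0+\nu_1)/2$ and $\|\nu\|\le2$.

Train at $t=1$, so that $u(1)=u'(1)=0$. Lemma 9 gives $|u'(t)|\le|1-t|$ in the unit disk, and hence $|u(t)|\le|1-t|^2/2$.

Train also where $x=a_1,\dots,a_{n-1}$. Lemma 8 gives $|u|\le2\omega(x)^2$ on $[0,1]$. On $[1,2]$, the reflection identity gives $u=u^*$. Since $t\in[\frac12,1]$ corresponds to $x\in[0,\frac13]$, (5) and (7) yield
$$\|F-\tilde F\|_\infty\le\max\Big\{2\max_{[0,1]}\omega^2,\ 6\max_{[0,1/3]}\omega^2\Big\}.\tag{8}$$
With Ganelius's nodes this is at most $Ce^{-2\pi\sqrt n}$.

**Step 2: Unequal groups, to the left of a share.** Fix $r\le1/8$ so small that, for both $a$, the disk $|\lambda-\rho_a|\le8r\rho_a$ misses the circle $|\lambda|=\rho_{1-a}$. Let $\varepsilon=e^{-2\pi\sqrt k}$.

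Fix $a$ and put $u(t)=U(\rho_at)/\rho_a$. Then $u'=K_{\nu_a}+H$, where the other group's term $H$ is holomorphic and bounded by $C$ on $|t-1|<8r$.

Train at $t=1$. By Lemma 9, $|u(t)|\le C|1-t|^2$ on the disk with diameter $[1-2r,1]$. Map this disk affinely onto the unit disk and apply Lemma 8. With $k$ more models we obtain $|u|\le C\varepsilon$ on $[1-2r,1]$.

**Step 3: Crossing the share.** On $[1,1+r]$ put $\Psi=u-u^*$. By (7), $|u^*|\le C\varepsilon$ there. The reflection identity cancels $K_{\nu_a}$, leaving
$$\Psi(1)=0,\qquad\Psi'(T)=H(T)-H(1/T)/T.$$
So $\Psi$ extends to a holomorphic function bounded by $C$ on $|T-1|<2r$.

Train at $O(\sqrt k)$ Chebyshev nodes of $[1,1+r]$. At these nodes $u=0$, so $|\Psi|\le C\varepsilon$. By Lemma 7, $|\Psi|\le C\varepsilon$ on the whole interval, and hence $|u|\le C\varepsilon$.

**Step 4: Putting it together.** The rest of $[0,1]$ is covered by at most three fixed compact intervals that avoid the shares. Near each, $U$ is holomorphic and bounded by $C$. Another $O(\sqrt k)$ models give $|U|\le C\varepsilon$ on them, by Lemma 7.

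The total is $2k+O(\sqrt k)$ models. We can therefore take $\sqrt k\ge\sqrt{n/2}-C$, and (5) completes the upper bound.

### C.2 Lower bound

Keep $r$ as above, taking $r=1/8$ for equal groups.

**Claim.** *For large $k$ there is a space $\mathcal M_k$ of mass-zero measures, of dimension at least $k-2$ and supported on $k$ fixed points, with the following property. For every $\nu\in\mathcal M_k$ and every real primitive $u$ of $K_\nu$,*
$$\sup_{[1-r,1]}|u|\ge c\,k^{-5}e^{-\pi\sqrt{2k}}\,\|\nu\|.$$

Steps 1–4 prove the claim. Put $z=x^2$. Then $t(z)=(1-\sqrt z)/(1+\sqrt z)$ maps $\mathbb C\setminus(-\infty,0]$ onto the unit disk. Define $b\in(0,1)$ by $t(b)=1-r$.

**Step 1: Choosing the support.** Let $v_1,\dots,v_k\in(0,b]$ maximize
$$\prod_i\sqrt{v_i}\ \prod_{i<j}\Big|\frac{v_i-v_j}{v_i+v_j}\Big|.$$
The maximum is attained at distinct points. Put $\beta_i=\prod_{j\ne i}\frac{v_i-v_j}{v_i+v_j}$. By maximality,
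$$\sqrt{v_i}\,|\beta_i|\ge\sqrt v\,\prod_{j\ne i}\Big|\frac{v-v_j}{v+v_j}\Big|\qquad(0<v\le b).$$
Take logarithms, set $v=be^{-s}$, and average over $s\in[0,T]$. Since $\int_{\mathbb R}\log|\tanh(s/2)|\,ds=-\pi^2/2$, the average is at least $\frac12\log b-T/4-k\pi^2/(2T)$. The choice $T=\pi\sqrt{2k}$ gives
$$v_i\beta_i^2\ge\varepsilon_0:=b\,e^{-\pi\sqrt{2k}}.\tag{9}$$

Put $\eta_j=1/(1+v_j)$. For $\nu=\sum_jm_j\delta_{\eta_j}$, put $c_j=m_j\sqrt{\eta_j/(b+v_j)}$. Define $\mathcal M_k$ by the two conditions $\sum_jm_j=\sum_jc_j=0$.

**Step 2: Bounding derivatives.** Let $\|\nu\|=1$, $g(z)=u(t(z))$ and $\delta=\sup_{(0,b]}|g|$. We may assume $\delta\le1$. By Lemma 9, $|g|\le C$ on the slit plane.

Apply Lemma 7 on $[z/2,z]$, with $\Omega$ the right half-plane and $\ell=O(\sqrt k)$ large enough that $\gamma^\ell\le\varepsilon_0^2$. Writing $\delta'=k^3(\delta+\varepsilon_0^2)$, we get
$$z^j|g^{(j)}(z)|\le C\delta'\qquad(j\le3,\ 0<z\le b).$$

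Define $\Phi(z)=\sum_jm_j\sqrt{\eta_j}\sqrt{z+v_j}$. The formula for $R$ in the proof of Lemma 9 gives $\Phi=-(1-x)K_\nu(t)$. Since $t'(z)=-1/(x(1+x)^2)$,
$$\Phi(z)=x(1-x)(1+x)^2g'(z).$$
Differentiating twice, with $x=\sqrt z$, gives $|\Phi''(z)|\le C\delta'z^{-5/2}$ on $(0,b]$.

**Step 3: An Abel transform.** For $v\ge0$ and $0<z<b$,
$$\int_z^b\frac{ds}{(s+v)^{3/2}\sqrt{s-z}}=\frac{2\sqrt{b-z}}{(z+v)\sqrt{b+v}},\tag{10}$$
as differentiation in $b$ confirms. Therefore
$$\int_z^b\frac{\Phi''(s)}{\sqrt{s-z}}\,ds=-\frac{\sqrt{b-z}}2\sum_j\frac{c_j}{z+v_j}.$$
Bound the left side using $s^{-5/2}\le z^{-1}s^{-3/2}$ and (10) with $v=0$. This gives $|\sum_jc_j/(z+v_j)|\le C\delta'z^{-2}$, which extends to $z=b$ by continuity. Now multiply by $z$, use $\sum_jc_j=0$, and set $z=v_i$:
$$\Big|\sum_j\frac{c_jv_j}{v_i+v_j}\Big|\le\frac{C\delta'}{v_i}.\tag{11}$$

**Step 4: Inverting a Cauchy matrix.** By Cauchy's formula, the inverse of the matrix $\big(1/(v_i+v_j)\big)$ has entries $4v_iv_j/\big((v_i+v_j)\beta_i\beta_j\big)$. Thus (9) and (11) give
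$$|c_j|\le\frac{C\delta'}{\varepsilon_0}\sum_i\frac{\sqrt{v_iv_j}}{v_i+v_j}\le\frac{Ck\delta'}{\varepsilon_0}.$$
Since $|m_j|\le C|c_j|$, summing over $j$ gives $1\le Ck^5(\delta+\varepsilon_0^2)/\varepsilon_0$. For large $k$ this forces $\delta\ge ck^{-5}\varepsilon_0$, which proves the claim.

**Step 5: Building instances.** Let $\tau=\rho_{\min}/2$. For $\nu_0,\nu_1\in\mathcal M_k$ with $\|\nu_0\|+\|\nu_1\|\le1$, put
$$\mu_a=(1-\tau)\delta_1+\frac\tau k\Big(\sum_j\delta_{\eta_j}+\nu_a\Big).$$
These are probability measures, realized by taking $Z=(\eta,A)$. By (6),
$$Q(\rho_{\max})\le\rho_{\max}-\rho_{\min}+3\tau<1.$$
So $V'\ge0$ on $[0,\rho_{\max}]$. In particular $d(\eta)\ge0$, and (4) applies on both intervals $I_a=[(1-r)\rho_a,\rho_a]$.

If $J=1$, set $\nu_1=0$. If $J=2$, require $K_{\nu_a}(\lambda/\rho_a)$ to vanish at $O(\sqrt k)$ Chebyshev nodes of $I_{1-a}$, for each $a$. By Lemma 7, this makes it at most $Ce^{-2\pi\sqrt{2k}}$ in absolute value on $I_{1-a}$. In both cases the remaining space of pairs has dimension at least $Jk-O(\sqrt k)$.

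Take a unit pair $\nu$ and an index $a$ with $\|\nu_a\|\ge\frac12$. On $I_a$,
$$V_\nu(\lambda)-V_{-\nu}(\lambda)=\frac{2\tau}k\Big(\rho_a\,u(\lambda/\rho_a)+O\big(e^{-2\pi\sqrt{2k}}\big)\Big)$$
for some primitive $u$ of $K_{\nu_a}$. The claim and (4) give $\operatorname{dist}(F_\nu,F_{-\nu})\ge ck^{-6}e^{-\pi\sqrt{2k}}$.

Choose $k=2n/J+O(\sqrt n)$ so that the dimension exceeds $2n$, and apply Lemma 10. ∎

## D Proof of Theorem 3

The seven weights correspond to $t=1$ and to $x=1,\frac12,\frac14,\frac1{10},\frac1{25},\frac1{100}$. We bound $\omega$ and apply (8).

On $[0,a]$ with $a=0.01$, we have $\omega\le x\frac{a-x}{a+x}\le(3-2\sqrt2)a$. Between consecutive nodes $a<b$, their two factors have product
$$\frac{a+b-(x+ab/x)}{a+b+(x+ab/x)}\le\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^2.$$
Bound $x/(1+x)$ and the factors of smaller nodes by their values at $b$. Bound the factors of larger nodes by their values at $a$. This gives the following bounds.

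| Interval | $[0,.01]$ | $[.01,.04]$ | $[.04,.1]$ | $[.1,.25]$ | $[.25,.5]$ | $[.5,1]$ |
|---|---|---|---|---|---|---|
| Bound on $\omega$ | .0018 | .0031 | .0022 | .0038 | .0033 | .0066 |

By (8), the error is at most $\max\{2(.0066)^2,\ 6(.0038)^2\}<10^{-4}$. ∎

## E Proof of Theorem 4

For the upper bounds, by (3), it suffices to ensure $|U(\lambda)|\le C\varepsilon(1+\lambda)$ for all $\lambda$.

**Step 1: Small and large weights.** On $|\lambda|<\rho_{\min}$ we have $|\lambda W|<1$. There $Q$ extends holomorphically, with $|Q|\le2$ and $Q(0)=1$. So $V'$ is holomorphic and bounded by $C$. By Lemma 7, $O(\log(1/\varepsilon))$ models handle $[0,\rho_{\min}/2]$.

Next take the blocks $[b,2b]$ with $b=2^j\rho_{\min}/2$, $j\ge0$, stopping at the first right endpoint $\Lambda\ge1/\varepsilon$. Train at $\Lambda$. By (2), each of $V'$ and $\tilde V'$ decreases by at most $\varepsilon$ after $\Lambda$. Hence $|U(\lambda)|\le\varepsilon\lambda$ for $\lambda\ge\Lambda$.

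**Step 2: A local error bound.** By (1), $Q$ is convex and $q$-Lipschitz, with $Q(0)=1$ and $Q(\lambda)\ge q\lambda-1$. Its slopes on $[b/2,\infty)$ therefore lie in $[q-4/b,\,q]$.

Let $I=[\alpha,\alpha+h]$ be a dyadic subinterval of $[b,2b]$, with $h=\sigma b$ and $\sigma\le\frac12$. Four models reveal
$$\kappa(I)=\frac{Q(\alpha+2h)-Q(\alpha+h)}h-\frac{Q(\alpha)-Q(\alpha-h)}h.$$
The slopes of both $Q$ and $\tilde Q$ on $I$ lie between these two quotients. So $|Q-\tilde Q|\le h\kappa(I)$ on $I$, and
$$|U(\lambda)|\le\frac{h^2\kappa(I)}{2b}\le\sigma^2\kappa(I)\,\lambda\qquad(\lambda\in I).$$
For fixed $\sigma$, the sum of $\kappa(I)$ over the block telescopes and is at most $8/b$.

**Step 3: Counting models.** A fixed grid with $\sigma^2\le\varepsilon b/8$ uses $O(1+(\varepsilon b)^{-1/2})$ models per block. The total is $O(\varepsilon^{-1/2})$.

Adaptively, start from the two halves of each block and bisect $I$ whenever $\sigma^2\kappa(I)>\varepsilon$. At level $\sigma$, at most $\min\{1/\sigma,\ 8\sigma^2/(\varepsilon b)\}$ intervals are bisected. The sum over dyadic $\sigma$ is $O((\varepsilon b)^{-1/3})$. The total number of models is $O(\varepsilon^{-1/3})$.

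**Step 4: Hard instances.** Let $Z=(s,\xi)$, where $s$ has law $\mu$ on $[1,2]$ and $\xi$ is an independent uniform sign. Set
$$Y=\mathbf 1\{\xi=1\},\qquad P(A=0\mid Z)=\rho_0+\rho_0\rho_1\,\xi/s.$$
Then $W=\xi/s$, $V(0)=0$ and $Q(\lambda)=\int|\lambda-s|\,s^{-1}d\mu(s)$. Since $Q\le1$ on $[0,2]$, we have $V'\ge0$ there, and (4) applies.

For $\phi\in C_c^\infty(1,2)$, let $\nu_\phi$ have density $-s\,(s\phi'(s))''$. Integration by parts shows that $\nu_\phi$ has mass zero and that adding it to $\mu$ changes $Q$ by $-2\lambda\phi'(\lambda)$. It therefore changes $V$ by exactly $\phi$.

**Step 5: Lower bounds.** Fix a nonzero $\psi\in C_c^\infty(0,1)$. With $h=1/(m+1)$, take
$$\phi(s)=c\,h^3\sum_{j=0}^m\alpha_j\,\psi\Big(\frac{s-1}h-j\Big),\qquad\max_j|\alpha_j|\le1.$$
For small $c$, the density of $\nu_\phi$ is at most 1 in absolute value, so it can be added to the uniform law on $[1,2]$. Lemma 10 and (4) give $\mathcal E_m^{\rm const}\ge cm^{-3}$ and $\mathcal E_n^{\rm ad}\ge cn^{-3}$.

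A fixed grid misses some interval $(\alpha,\alpha+h)\subset(1,2)$ with $h=1/(n+1)$. Take $\phi(s)=h^2\psi((s-\alpha)/h)$, so that $0<\|\nu_\phi\|\le C$. The normalized positive and negative parts of $\nu_\phi$ define two instances with $U=2\phi/\|\nu_\phi\|$. They give identical observations, and by (4) their PFs are at distance at least $cn^{-2}$. ∎

## F Proofs of Theorem 5 and Proposition 6

*Proof of Theorem 5.* By Lemma 1, the function $\min_\Delta\{F(\Delta)+\lambda\Delta\}$ equals $V$ and is strictly increasing on $[0,\lambda^*]$. It is constant afterward. So knowing $F$ is equivalent to knowing $\lambda^*$ and $V$ on $[0,\lambda^*]$.

Expand $R(t,\eta)=\sum_{k\ge0}G_k(\eta)t^k$ for $|t|<1$. By the binomial series, $G_0=1$ and $G_k$ is a polynomial of degree exactly $k$.

*Part 1.* Suppose $\rho_1<\rho_0$; the other case is symmetric. By (6) and reflection, for $\rho_1<\lambda<\rho_0$,
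$$Q(\lambda)=\sum_{k\ge0}\rho_0^{1-k}\lambda^k\int G_k\,d\mu_0+\sum_{k\ge0}\rho_1^k\lambda^{1-k}\int G_k\,d\mu_1.$$
Since $\lambda^*>\rho_1$, the PF determines this Laurent series on an interval, and hence all its coefficients. The two sums overlap only in the powers $\lambda^0$ and $\lambda^1$. In each of those, one term is known because $G_0=1$. All moments of $\mu_0$ and $\mu_1$ are therefore determined, and so are the measures.

*Part 2.* Put $y=2\eta-1$. The generating function of the Legendre polynomials $P_k$ is $1/R$. Multiplying it by $R^2=1-2yt+t^2$ gives
$$G_k=P_k(y)-2yP_{k-1}(y)+P_{k-2}(y)\qquad(k\ge2).$$
So for $k\ge7$, $G_k$ is orthogonal on $[0,1]$ to all polynomials of degree at most 4.

Perturb each $\mu_a$ by a measure $\nu_a$ with such a polynomial density. This gives ten unknowns. Impose nine homogeneous linear conditions:

- both masses vanish;
- $V(0)$ is unchanged;
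- $\sum_a\rho_a^{1-k}\int G_k\,d\nu_a=0$ for $k=1,\dots,6$.

A nonzero solution exists, and a small multiple of it preserves positivity. It leaves $Q$, and hence $V$ and $V'$, unchanged on $[0,\rho_{\min}]$. That interval contains $[0,\lambda^*]$, so $F$ is unchanged. ∎

*Proof of Proposition 6.* Remove the $\varepsilon$-neighborhoods of the shares from $[0,1]$. Cover the remainder by $O(\log(1/\varepsilon))$ intervals, each of length at most half its distance to the shares. Let $S$ consist of the shares and $O(\log(1/\varepsilon))$ Chebyshev nodes in each interval.

For each interval $I$, the concentric disk of radius $|I|$ misses both circles $|\lambda|=\rho_a$. By (6) and Lemma 9, $U$ is holomorphic on that disk and bounded by $C+\max_S|U|$. Lemma 7 gives $\sup_I|U|\le C(\varepsilon+\max_S|U|)$, with one constant for all $I$.

The same bound holds on the removed neighborhoods, because $|U'|\le C$ and the shares lie in $S$. Now apply (5). ∎
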